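\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator*{\E}{\rm E}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tp}{top}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Exact Reduction of Discounted Ranking to Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper reduces ranking under the discounted cumulative gain (DCG)
and its normalized version (NDCG) to multiclass classification, with no
loss. The classifier is trained to recognize a relevant item among
randomly sampled ones, and its answers need not agree with any ordering.
With an expected $O(n\log n)$ calls to it, our algorithm ranks $n$ items
with an expected regret \emph{equal} to the classification regret. Ailon
and Mohri proved such a result for the area under the ROC curve. For DCG
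their reduction loses a factor $\Theta(n)$, and we show that a factor
$\Omega(n)$ is lost with any fixed family of binary problems.

More generally, for every distribution of the number of sampled items,
we convert an arbitrary classifier into a random ranking that has the
same accuracy on every label. This takes $O(n\log^2 n)$ expected calls,
although each accuracy may depend on exponentially many answers. It
gives an exact reduction for every completely monotone discount, and the
best possible regret ratio for every other discount, including precision
at $K$. For DCG we also prove that $\Omega(n\log n)$ calls are necessary
and that deterministic algorithms lose a factor $\Omega(\log^2 n)$.
\end{abstract}

\section{Introduction}

Search engines and recommendation systems are judged mostly by the first
few items they display. The standard measures of ranking quality reflect
this by multiplying the relevance of the item in position $i$ by a
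\emph{discount}. The discount is $1/\log_2(i+1)$ for DCG and NDCG
\cite{JK}, $1/i$ for the reciprocal rank of a single relevant item, and
proportional to $q^{i-1}$ for rank-biased precision (RBP) \cite{MZ}.

Learning guarantees for these measures have been developed in the
\emph{score-based setting}, where items are sorted by a learned
real-valued function. There the DCG regret is bounded by a multiple of
the square root of a regression regret \cite{CZ}, of the error in
predicting relevance grades \cite{LBW}, or of the regret for a suitable
surrogate loss \cite{RTY,CUG}. Pu, Lian and Chen \cite{PLC} recently
compared the regrets of one scoring function under different measures.

In the \emph{preference-based setting} of Cohen, Schapire and Singer
\cite{CSS}, a classifier is first trained to compare items. A second
stage must then turn its answers, which may contradict one another, into
a ranking. For the area under the ROC curve (AUC), Balcan et al.\
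\cite{BBB} did this with $O(n^2)$ calls to a pairwise classifier and at
most twice its regret. Ailon and Mohri \cite{AM} showed that randomized
QuickSort needs only $O(n\log n)$ calls and has regret ratio $1$.

The AUC corresponds to a linear discount, so it treats an error at the
bottom of the list like one at the top. Ailon and Mohri also considered
losses that stress the top of the \emph{true} ranking, and bounded these
losses within a factor $2$. That bound does not extend to regret, nor to
discounts on the \emph{displayed} positions. In fact, no second stage
can do well for DCG with their classifier: the regret ratio is at least
$0.36(n-1)$ (Theorem~\ref{th:binary}).

We show that ratio $1$ and $O(n\log n)$ calls can both be recovered with
a familiar multiclass problem. A relevant item is hidden among a random
number of uniformly sampled items, and the classifier has to identify
it. We call the set shown to the classifier a \emph{window}. Pairwise
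classification is the case of windows of size two. Our results are the
following.

\begin{itemize}
\item For every distribution of the window size and every classifier, we
sample a ranking with this property: the rule ``choose the first item of
the window'' has, in expectation, exactly the accuracy of the classifier
on every label. The expected number of calls is $O(n\log^2 n)$.
\item Consequently, every completely monotone discount reduces to
classification with equal regrets. For DCG, NDCG, reciprocal rank, and
RBP with fixed $q$, we need only $O(n\log n)$ calls.
\item The same ranking attains the optimal regret ratio for all
discounts at once. With a suitable window size distribution, the ratio
for precision at $K$ is at most $e$, whatever $n$ and $K$ are.
\item For DCG and reciprocal rank the number of calls is optimal up to a
constant, and the ratio of every deterministic algorithm grows with $n$.
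\end{itemize}

That a suitable distribution over rankings \emph{exists} follows from
classical convexity \cite{Rado,Border}. The difficulty is to sample from
it. The accuracies to be matched depend on up to $2^n$ answers, and
estimating them leaves an additive error, which is not bounded by any
multiple of the classification regret. Our algorithm never estimates
them. It runs a process of random exchanges whose mean obeys a linear
differential equation, and cancels the influence of the starting point
by perturbing the classifier slightly.

Section~\ref{sec:prelim} sets up the two learning problems.
Section~\ref{sec:alg} presents the algorithms and proves their
guarantees and their complexity. Section~\ref{sec:disc} relates the
techniques to earlier ones, and Section~\ref{sec:lower} contains the
lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Definitions and Notation}

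A query comes with a set $V$ of $n\ge2$ items. A \emph{ranking} is a
bijection $\sigma:V\to\{1,\dots,n\}$, with position $1$ the best. A
\emph{window} is a nonempty set $S\subseteq V$, and $\tp_\sigma(S)$ is
its first item under $\sigma$. We write $\ee_u\in\Rset^V$ for the unit
vector of item $u$, and $H_n=\sum_{i\le n}1/i$.

\subsubsection{Ground truth.}
A query and a vector of gains $y\in\Rset_{\ge0}^V$ are drawn from an
arbitrary distribution $\mathcal D$ with finite means. A \emph{discount}
is a sequence $a_1\ge\dots\ge a_n$. Put
$a_\sigma=(a_{\sigma(u)})_{u\in V}$. The utility of $\sigma$ is
$\ip{y}{a_\sigma}$. A normalization that depends only on the ground
truth can be absorbed into $y$, so all our guarantees for DCG hold for
NDCG as well.

\subsubsection{Classification problem.}
A \emph{scheme} is a probability distribution $(\pi_1,\dots,\pi_n)$ on
window sizes. A ranking example is converted into a classification
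example as follows. Draw a label $u$ with probability $y_u/\|y\|_1$,
draw $k$ from $\pi$, and form $S$ from $u$ and a uniformly random set of
$k-1$ other items. The example has importance weight $\|y\|_1$. With a
single relevant item of gain $1$, this is an ordinary unweighted
multiclass example.

Given the query and $S$, a \emph{classifier} returns an item
$c(S)\in S$. It may be randomized, in which case different calls are
independent. Nothing else is assumed about it. A window $S$ of size $k$
containing the label is drawn with probability
\[
\mu(S)=\mu_k=\pi_k\Big/\binom{n-1}{k-1}.
\]
Hence the accuracy of $c$ on label $u$ is the coordinate $x_u$ of
\begin{equation}\label{eq:x}
x=\sum_S\mu(S)\,\E[\ee_{c(S)}],
\end{equation}
and its weighted accuracy is $\ip yx$.

\subsubsection{Output.}
The second stage calls $c$ on windows of its choice and returns a
ranking. It does not see $y$. As in \cite{AM}, its cost is the number of
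calls. We allow it to sample exactly from explicitly given
distributions.

\subsection{The Discount of a Scheme}

The classifier $\tp_\sigma$ is correct on the item in position $i$ when
all other items of the window are ranked below it. This has probability
\begin{equation}\label{eq:b}
b_i=\sum_k\mu_k\binom{n-i}{k-1},\qquad\mbox{so that}\qquad
b_\sigma=\sum_S\mu(S)\,\ee_{\tp_\sigma(S)} .
\end{equation}
We call $b$ the \emph{discount of the scheme}. Its gaps are
\begin{equation}\label{eq:g}
g_i=b_i-b_{i+1}=\sum_{k\ge2}\mu_k\binom{n-i-1}{k-2},
\qquad g_1\ge\dots\ge g_{n-1}=\mu_2 .
\end{equation}
Two consequences will be used often. Under any ranking, the windows
whose first two items are in positions $i<j$ have total weight
$g_{j-1}$. Also, $b_i-b_j\ge(j-i)g_{j-1}$. The following quantity will
govern the number of calls:
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{i<j:\ g_{j-1}>0}\frac{g_{j-1}}{b_i-b_j}
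\ \le\ \sum_{i<j}\frac1{j-i}\ \le\ n\ln n .
\end{equation}

Let $(\nabla b)_i=b_i-b_{i+1}$. A sequence is \emph{completely monotone}
if $(\nabla^rb)_i\ge0$ whenever $r\ge0$ and $i+r\le n$. From
(\ref{eq:b}),
\[
(\nabla^rb)_i=\sum_k\mu_k\binom{n-i-r}{k-1-r},
\qquad\mbox{and in particular}\qquad \mu_{r+1}=(\nabla^rb)_{n-r}.
\]
Thus the linear map $\mu\mapsto b$ is invertible, and the discounts of
schemes are exactly the completely monotone sequences with $b_1=1$. This
is the finite form of Hausdorff's moment criterion \cite{Haus}.

\subsection{Special Cases}\label{sec:special}

The scheme $\pi_2=1$ has the linear discount $(n-i)/(n-1)$ and is the
case of \cite{AM}. For the other measures, draw a number $Q\in[0,1]$,
and then leave each item other than the label out of the window
independently with probability $Q$. This gives $b_i=\E[Q^{i-1}]$.

\begin{itemize}
\item \emph{RBP.} A constant $Q=q<1$ gives $b_i=q^{i-1}$.
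\item \emph{Reciprocal rank.} A uniform $Q$ gives $b_i=1/i$. The window
size is then uniform on $\{1,\dots,n\}$.
\item \emph{DCG.} Let $\xi$ be exponential with rate $\ln2$, let $Z$
have the gamma distribution with shape $\xi$ and scale $1$, and let
$Q=e^{-Z/2}$. Then
\[
b_i=\E\Big[\Big(\frac{i+1}2\Big)^{-\xi}\Big]=\frac{\ln 2}{\ln(i+1)} .
\]
\end{itemize}

\subsection{Regret Functions}

Let $\theta=\E[y\mid\mbox{query}]$. The best classifier picks an item of
largest $\theta_u$ from each window. It therefore equals $\tp_\tau$ for
a ranking $\tau$ by decreasing $\theta$. By (\ref{eq:b}), the regrets of
$c$ and of a random output $\sigma$ are
\begin{align}
\Reg_{class}&=\E\big[\max_\tau\ip\theta{b_\tau}-\ip\theta x\big],
\label{eq:regc}\\
\Reg_a&=\E\big[\max_\tau\ip\theta{a_\tau}-\ip\theta{a_\sigma}\big].
\label{eq:rega}
\end{align}
Both compare with the best decision for each query, like the primed
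regrets of \cite{AM}. An algorithm has \emph{regret ratio} $C$ for $a$
if $\Reg_a\le C\Reg_{class}$ for all $\mathcal D$ and $c$.

\section{Algorithm for Ranking Using a Classifier}\label{sec:alg}

Fix a query. Windows of size one add $\mu_1$ to every $b_i$ and every
$x_u$, and do not affect $g$ or $\Lambda$. When describing and analyzing
the algorithms we therefore discard them, so that $\mu_1=b_n=0$. The
normalization $b_1=1$ plays no role there. We write
\begin{equation}\label{eq:M}
M(m)=\sum_{k\ge2}\mu_k\binom mk=\sum_{i>n-m}b_i
\end{equation}
for the total weight of the windows inside a set of $m$ items.

\subsection{Description}

We use three procedures. The first moves the mean of $b_\sigma$ towards
$x$, the second supplies a starting ranking, and the third removes the
bias that this start would leave.

\subsubsection{The exchange process.}
This is a continuous-time process on rankings. Its parameters are a
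discount $\beta$ and weights $\nu(S)\ge0$ that depend only on
$|S|\ge2$. A window $S$ with $\nu(S)>0$, whose first two items are
currently in positions $i<j$, is submitted to the classifier at rate
\[
\frac{\nu(S)}{\beta_i-\beta_j}.
\]
The denominator will always be positive. If the answer is the item in
position $i$, nothing happens. Otherwise the answer is in a position
$l\ge j$, and the items in positions $i$ and $l$ are exchanged with
probability $(\beta_i-\beta_j)/(\beta_i-\beta_l)$.

The windows need not be enumerated. To generate a call, draw $i$, $j$
and the size $k$ according to their total rate, and then $k-2$ uniformly
random positions below $j$.

\subsubsection{The starting ranking.}
The procedure \textsc{Seed} fills the positions from the top. It
maintains three objects.
\begin{itemize}
\item The set $R$ of unplaced items, initially $V$.
\item A directed multigraph $\Gamma$ on $V$, initially empty. A call on
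$S$ with answer $z$ adds an arc from $z$ to each other item of $S$. Arcs
are never deleted, and paths may pass through placed items.
\item A rooted forest on $R$, initially without edges. The \emph{degree}
of a root is its number of children.
\end{itemize}
A \emph{component} means a strongly connected component of $\Gamma$. A
component $X$ is \emph{leading} if it meets $R$ and no item of
$R\setminus X$ has a path to $X$. While $M(|R|)>0$, \textsc{Seed}
executes the following \emph{phase}.

\begin{enumerate}
\item Let $m=|R|$, choose $k\ge2$ maximizing $\mu_k\binom mk$, and put
\[
d=\lfloor m/(8k)\rfloor,\qquad N=\lceil40(d+1)\ln n\rceil .
\]
\item Call $c$ on $N$ independent uniform $k$-subsets of $R$, the
\emph{probes}.
\item Repeat $d+1$ times:
\begin{enumerate}
\item While there are at least two leading components, make a
\emph{comparison}. Select one root from each leading component. Let
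$u,w$ be two selected roots, of equal degree if possible. Draw a uniform
$(k-2)$-subset $F$ of $R\setminus\{u,w\}$, the \emph{filler}, and call
$c$ on $F\cup\{u,w\}$. If the degrees are equal and the answer is $u$ or
$w$, make the other one its child.
\item Place a root from the unique leading component in the first free
position, and delete it from $R$ and from the forest.
\end{enumerate}
\end{enumerate}
When $M(|R|)=0$, the remaining items are appended. All unspecified
choices follow a fixed deterministic rule. Lemma~\ref{lem:seed} shows
that the steps are well defined and that there are at most $L=41n^2$
calls. We denote the $s$th window by $S_s$, its answer by $z_s$, and the
conditional distribution of $S_s$ given the earlier calls by $p_s$. This
is an explicit uniform distribution.

\subsubsection{The corrected classifier.}
An \emph{audit} is a run of \textsc{Seed}, with output $\sigma$,
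followed by two steps for each position $i$ with $b_i>0$.
\begin{enumerate}
\item Among the windows whose first item is $\sigma^{-1}(i)$, draw $W_i$
with probability $\mu(W_i)/b_i$, and call $c$ on it. This call adds no
arcs.
\item Send $b_i$ units of flow along a simple path from $\sigma^{-1}(i)$
to the answer, using only arcs that existed when $\sigma^{-1}(i)$ was
placed. The path is empty if its two ends coincide.
\end{enumerate}
Let $f_s(w)$ be the total flow on the arc $z_s\to w$ created by call
$s$. Put
\[
\delta=\frac1{L+n},\qquad\eta=\frac{\delta}{Ln^3}.
\]
The classifier $\tilde c$ answers a window $S$ with $\mu(S)>0$ as
follows. With probability $1-\delta$ it returns $c(S)$. Otherwise it
draws $s$ uniformly from $\{1,\dots,L\}$ and runs a fresh copy of
\textsc{Seed} up to the moment when $S_s$ is to be drawn.
\begin{itemize}
\item If that copy ends earlier, or if $p_s(S)=0$, it returns $c(S)$.
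\item Otherwise it \emph{sets} $S_s=S$ and completes the audit. It then
returns each $w\in S\setminus\{z_s\}$ with probability
\begin{equation}\label{eq:alter}
\frac{p_s(S)\,f_s(w)}{n^3\mu(S)},
\end{equation}
and returns $z_s$ with the remaining probability.
\end{itemize}

\subsubsection{Algorithm A (any scheme).}
Run \textsc{Seed}. From its output, run the exchange process with
$\nu=\mu$, $\beta=b$ and the classifier $\tilde c$ for time
$T=\ln(1+1/\eta)$. Return the final ranking.

\subsubsection{Algorithm B (schemes with $\pi_2>0$).}
Let $\nu$ be the restriction of $\mu$ to windows of size at least three.
For $t\in[0,1]$, let $b^t$ be the discount (\ref{eq:b}) obtained from
weight $\mu_2$ on pairs and weight $t\nu(S)$ on larger windows. Run
randomized QuickSort, comparing $u$ and $w$ by calling $c(\{u,w\})$.
From its output, run the exchange process with weights $\nu$ and the
classifier $c$ from time $0$ to time $1$, using $\beta=b^t$ at time $t$.
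Return the final ranking.

\subsection{Ranking Quality Guarantees}

\begin{theorem}[Exact conversion]\label{th:main}
For every scheme and every classifier, the output $\sigma$ of
Algorithm~A satisfies
\begin{equation}\label{eq:main}
\E[b_{\sigma(u)}]=x_u\qquad\mbox{for all }u\in V .
\end{equation}
If $\pi_2>0$, the same holds for Algorithm~B.
\end{theorem}

For the DCG scheme, this says that the expected DCG of the output equals
the weighted accuracy of the classifier, for every ground truth $y$. For
an arbitrary discount $a$, define
\[
\rho(a,b)=\max_{1\le r<n}\frac{a_r-a_{r+1}}{b_r-b_{r+1}},
\]
where $0/0=0$ and a positive number divided by $0$ is $\infty$.

\begin{theorem}[Regret]\label{th:regret}
For every scheme, classifier and distribution $\mathcal D$, the
algorithms of Theorem~\ref{th:main} satisfy
\[
\Reg_b=\Reg_{class}.
\]
Moreover, $\Reg_a\le\rho(a,b)\Reg_{class}$ for every discount $a$ with
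$\rho(a,b)<\infty$.
\end{theorem}

Theorem~\ref{th:ratio} shows that $\rho(a,b)$ cannot be improved. We
first analyze the three procedures separately.

\subsection{Analyzing the Procedures}

\begin{lemma}[Drift]\label{lem:drift}
Let $\sigma_t$ follow the exchange process with a discount $\beta^t$
that is affine in $t$, with derivative $\dot\beta$. Then
\[
\frac{d}{dt}\E[\beta^t_{\sigma_t}]
=\E[\dot\beta_{\sigma_t}]
+\sum_S\nu(S)\big(\E[\ee_{c(S)}]-\E[\ee_{\tp_{\sigma_t}(S)}]\big).
\]
\end{lemma}

\begin{proof}
Suppose that $S$ is called, that its first item $u$ is in position $i$,
and that its second item is in position $j$. If the answer $z\neq u$ is
in position $l$, an exchange adds $(\beta_i-\beta_l)(\ee_z-\ee_u)$ to
$\beta_\sigma$. The expected change given $z$ is therefore
$(\beta_i-\beta_j)(\ee_z-\ee_u)$, and this is also true for $z=u$.
Multiplying by the rate gives $\nu(S)(\E[\ee_{c(S)}]-\ee_u)$. The claim
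now follows from the forward equation of a finite Markov chain.\qed
\end{proof}

\begin{lemma}[Properties of \textsc{Seed}]\label{lem:seed}
\textsc{Seed} is well defined, and in every run:
\begin{enumerate}
\item Each comparison decreases the number of leading components. There
are at most $n^2$ comparisons and at most $L$ calls.
\item An item placed in a position $i$ with $b_i>0$ has, at that moment,
a path to every unplaced item.
\item If $m_s$ items are unplaced at call $s$, then
$p_s(S)\,M(m_s)\le n^3\mu(S)$ for all $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
All calls of a phase occur while $|R|\ge m-d$. We have $m-d\ge k$, since
either $d=0$, or $m\ge8k$ and $d\le m/16$. So the windows can be drawn.
Every parent in the forest has an arc to each of its children. If $X$ is
leading and $u\in X\cap R$, the root of the tree of $u$ reaches $u$ and
therefore lies in $X$. So every leading component contains a root.

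The leading components are the maximal elements, under reachability, of
the components that meet $R$. Their number is thus the least size of a
subset of $R$ from which all of $R$ is reachable. The selected roots
form such a subset. After the comparison, $u$ and $w$ can be replaced in
it by the answer, so the number decreases. There are hence fewer than
$n$ comparisons per placement. The values $d+1$ of all phases sum to at
most $n$, so there are at most $n(40\ln n+1)\le40n^2$ probes. This
proves the first part.

The appended positions have $b_i=0$ by (\ref{eq:M}). Any other item is
placed when its component is the only leading one, which proves the
second part.

A uniform $k$-subset of $m$ items avoids $d$ given items with
probability at least $1-dk/m\ge7/8$. Hence
$\binom{m_s}k\ge\frac78\binom mk$. A nonzero value of $p_s$ is
$1/\binom mk$ for a probe. For a comparison it is
\[
\binom{m_s-2}{k-2}^{-1}
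=\frac{m_s(m_s-1)}{k(k-1)}\binom{m_s}k^{-1}\le n^2\binom mk^{-1}.
\]
By the choice of $k$, $M(m_s)\le M(m)\le n\mu_k\binom mk$. Multiplying
the two bounds proves the third part.\qed
\end{proof}

Let $x^0=\E[b_\sigma]$, where $\sigma$ is the output of \textsc{Seed}.
The algorithm knows neither $x$ nor $x^0$. Nevertheless, $\tilde c$
overshoots $x$ exactly in the direction away from $x^0$.

\begin{lemma}[Correction]\label{lem:correct}
The classifier $\tilde c$ is well defined, and one call to it costs at
most two calls to $c$ in expectation. Its accuracy vector is
\[
\tilde x=\sum_S\mu(S)\E[\ee_{\tilde c(S)}]=x+\eta\,(x-x^0).
\]
\end{lemma}

\begin{proof}
The paths of an audit exist by the second part of Lemma~\ref{lem:seed}.
The arcs of call $s$ have a common tail, so a simple path uses at most
one of them. Only the paths of positions $i>n-m_s$ may use them. By
(\ref{eq:M}), $\sum_wf_s(w)\le M(m_s)$. The third part of
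Lemma~\ref{lem:seed} then shows that the probabilities (\ref{eq:alter})
sum to at most one. The expected cost is at most $1+\delta(L+n)=2$.

Consider an ordinary audit, in which no window is prescribed. Let
\[
\varphi_s=\sum_{w\in S_s\setminus\{z_s\}}f_s(w)(\ee_w-\ee_{z_s}),
\]
with $\varphi_s=0$ if \textsc{Seed} makes fewer than $s$ calls. Summing
along each path gives
\[
\sum_{s=1}^L\varphi_s
=\sum_{i:\,b_i>0}b_i\big(\ee_{c(W_i)}-\ee_{\sigma^{-1}(i)}\big).
\]
Given the run of \textsc{Seed}, the right side has mean
$\sum_W\mu(W)(\E[\ee_{c(W)}]-\ee_{\tp_\sigma(W)})=x-b_\sigma$. Hence
\begin{equation}\label{eq:audit}
\sum_{s=1}^L\E[\varphi_s]=x-x^0 .
\end{equation}

Now consider $\tilde c(S)$. Without the alteration (\ref{eq:alter}), its
answer would be distributed as $c(S)$ in every branch. Let $h_s$ be the
history of \textsc{Seed} before call $s$. When $p_s(S)>0$, setting
$S_s=S$ and continuing produces an audit conditioned on $h_s$ and on
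$S_s=S$. Therefore
\[
\E[\ee_{\tilde c(S)}]-\E[\ee_{c(S)}]
=\frac\delta L\sum_{s=1}^L
\E_{h_s}\Big[\frac{p_s(S)}{n^3\mu(S)}\,
\E[\varphi_s\mid h_s,\,S_s=S]\Big],
\]
where a term is zero if there is no call $s$ or if $p_s(S)=0$. Multiply
by $\mu(S)$ and sum over the windows of positive weight, which include
the support of every $p_s$. The right side becomes
$\eta\sum_s\E[\varphi_s]$, and (\ref{eq:audit}) completes the proof.\qed
\end{proof}

\subsection{Exactness}

We prove Theorem~\ref{th:main}. In Algorithm~A the rates are finite,
since $b_i-b_j\ge g_{j-1}\ge\mu(S)$. Let $v(t)=\E[b_{\sigma_t}]$.
Lemma~\ref{lem:drift}, applied to $\tilde c$, and (\ref{eq:b}) give
\begin{equation}\label{eq:ode}
v'(t)=\tilde x-v(t),\qquad v(0)=x^0 .
\end{equation}
Since $e^{-T}=\eta/(1+\eta)$, Lemma~\ref{lem:correct} yields
\[
v(T)=e^{-T}x^0+(1-e^{-T})\tilde x
=\frac{\eta x^0+x+\eta(x-x^0)}{1+\eta}=x .
\]

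For Algorithm~B we use two results of Ailon and Mohri \cite{AM}. On any
tournament, randomized QuickSort makes $O(n\log n)$ comparisons in
expectation, and the expected number of items it places before $u$
equals the number of items that beat $u$. The second statement is their
bipartite loss identity with $u$ as the only positive item. Both apply
to a randomized classifier, because each pair is compared at most once
and the answers can be drawn in advance. As $b^0_i=\mu_2(n-i)$, we get
\[
\E[b^0_{\sigma_0}]=\sum_{|S|=2}\mu(S)\E[\ee_{c(S)}].
\]
The gaps of $b^t$ are at least $\mu_2>0$, so the rates are bounded. By
(\ref{eq:b}), $\dot b_\sigma=\sum_S\nu(S)\ee_{\tp_\sigma(S)}$ for every
$\sigma$. This cancels the last term in Lemma~\ref{lem:drift} and leaves
\[
\frac d{dt}\E[b^t_{\sigma_t}]=\sum_{|S|\ge3}\mu(S)\E[\ee_{c(S)}].
\]
Integrating over $[0,1]$ gives $\E[b_{\sigma_1}]=x$.\qed

\subsection{Regret Bounds}

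We prove Theorem~\ref{th:regret}. The equality follows by substituting
(\ref{eq:main}) into (\ref{eq:regc}) and (\ref{eq:rega}). For the
inequality, let $\Delta_r(\theta,\sigma)\ge0$ be the sum of the $r$
largest coordinates of $\theta$, minus the sum of $\theta$ over the
first $r$ items of $\sigma$. Summation by parts gives, for every
discount $a$,
\begin{equation}\label{eq:abel}
\max_\tau\ip\theta{a_\tau}-\ip\theta{a_\sigma}
=\sum_{r=1}^{n-1}(a_r-a_{r+1})\,\Delta_r(\theta,\sigma).
\end{equation}
Comparing this term by term for $a$ and $b$ shows that
$\Reg_a\le\rho(a,b)\Reg_b$.\qed

\medskip
As an example, precision at $K<n$ has a single nonzero gap, equal to
$1/K$, at $r=K$. The scheme with $Q=1-1/K$ has
$g_K=\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$, so the ratio is at most
$e$. With pairs it is $(n-1)/K$. For DCG truncated at $K$, an equal
mixture of this scheme and the DCG scheme has ratio at most
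$2eK/\log_2(K+1)$, which again does not depend on $n$.

\subsection{Time Complexity}

\begin{theorem}\label{th:time}
For every classifier, the expected number of calls to $c$ is
\begin{enumerate}
\item $O((n+\Lambda)\log n)$, and hence $O(n\log^2n)$, for Algorithm~A;
\item at most $O(n\log n)+H_n\sum_{r<n}\ln(g_r/g_{n-1})$ for
Algorithm~B.
\end{enumerate}
The implied constants are absolute. In particular, Algorithm~B makes
$O(n\log n)$ calls for DCG and reciprocal rank, and Algorithm~A makes
$O(n\log n)$ calls for RBP with fixed $q$.
\end{theorem}

The main step is the analysis of \textsc{Seed}. For $k=2$ it resembles
sorting with a binomial heap. For larger $k$, the classifier can evade a
comparison of $u$ and $w$ by choosing an item of the filler. The phases
are short enough that this costs only a constant factor.

\begin{lemma}\label{lem:seedtime}
\textsc{Seed} makes $O(n\log n)$ calls in expectation.
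\end{lemma}

\begin{proof}
There are $O(n\log n)$ probes, so we count comparisons. Consider a phase
that starts with the set $R_0$. Call it \emph{good} if both of the
following hold for \emph{every} $D\subseteq R_0$ of size $d$.
\begin{enumerate}
\item[(i)] The probes disjoint from $D$ cover all but at most $d$ items
of $R_0\setminus D$.
\item[(ii)] For every $J\ge N$, at most $J/2$ of the first $J$ fillers
of the phase meet $D$. Fillers after the end of the phase count as
empty.
\end{enumerate}

Fix $D$ and a set $U\subseteq R_0\setminus D$ of size $d+1>m/(8k)$. A
probe avoids $D$ with probability at least $7/8$. Given this, it misses
$U$ with probability at most $(1-|U|/m)^k\le e^{-1/8}$. Since
$\frac78(1-e^{-1/8})>\frac1{10}$, a union bound over $D$ and $U$ shows
that (i) fails with probability at most $n^{2d+1}e^{-N/10}\le n^{-3}$.

Condition (ii) is trivial if $d=0$. Otherwise, given the past, a filler
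meets a fixed $D$ with probability at most $dk/(m-d)\le2/15<1/7$. So
more than $J/2$ of the first $J$ fillers meet $D$ with probability at
most $2^J7^{-J/2}\le e^{-J/4}$. Summing over $J\ge N$ and over $D$, (ii)
fails with probability at most $5n^de^{-N/4}\le n^{-3}$.

These bounds hold conditionally on the earlier phases. Thus all phases
are good except with probability $2n^{-2}$. There are never more than
$n^2$ comparisons, so the exceptional event contributes $O(1)$ to the
expectation. Assume from now on that all phases are good. In each phase,
take $D$ to be the set of the first $d$ items placed. Every item of
$R_0\setminus D$ then stays in $R$ during all calls of the phase. Each
comparison is of at least one of the following four kinds.

\smallskip
\emph{The degrees differ.} Only roots of equal degree are linked, so all
trees are binomial trees and all degrees are at most $\log_2n$. In a
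comparison of this kind the selected roots have distinct degrees, so
there are at most $\log_2n+1$ leading components. By
Lemma~\ref{lem:seed} this happens at most $\log_2n$ times per placement.

\smallskip
\emph{Two trees are linked.} There are initially $n$ roots. A link
removes one, and a placement creates at most $\log_2n$. So there are at
most $n+n\log_2n$ links in the whole run.

\smallskip
\emph{The answer is in the filler and in $D$.} If the phase has $J$
comparisons, then by (ii) at most $N+J/2$ are of this kind.

\smallskip
\emph{The answer $z$ is in the filler and not in $D$.} Just before the
call, $u$ and $w$ are in different leading components. Charge the
comparison to one of these two sets, $X$, that does not contain $z$.
After the call $z$ reaches $X$, and $z$ remains in $R$ for the rest of
the calls of the phase. So $X$ is never again a leading component at a
comparison of this phase, and it is charged at most once in the phase.

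Suppose that a charged set $X$ was already a component when the probes
ended, and that it contains neither an item of $D$ nor the answer to a
probe. Take $u'\in X\cap R_0$. If $u'$ belonged to a probe disjoint from
$D$, the answer to that probe would be an item of $R\setminus X$ that
reaches $X$, and $X$ could not have been leading. By (i) there are
therefore at most $d$ such sets. Hence at most $N+2d$ charged sets were
components when the probes ended. All other charged sets were created in
this phase by merging components. At most $n-1$ components are created
by merging in the whole run.

\smallskip
For a given phase, let $J'$ count the comparisons of the first two kinds
and the components created by merging. We have shown that
$J\le J'+(N+J/2)+(N+2d)$, that is,
\[
J\le2J'+4N+4d .
\]
Each term on the right sums to $O(n\log n)$ over the phases.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:time}]
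In Algorithm~A, the exchange process calls $\tilde c$ at total rate
$\Lambda$, whatever the current ranking is. By Lemmas~\ref{lem:correct}
and~\ref{lem:seedtime}, the expected cost is at most
$O(n\log n)+2\Lambda T$, and $T=O(\log n)$. For RBP the term $(i,j)$ of
$\Lambda$ is at most $g_{j-1}/g_i=q^{j-i-1}$, so $\Lambda\le n/(1-q)$.

In Algorithm~B, the gaps of $b^t$ are $g^t_r=\mu_2+t(g_r-\mu_2)$, and
they are nonincreasing in $r$. The total rate at time $t$ is therefore
\[
\sum_{i<j}\frac{g_{j-1}-\mu_2}{b^t_i-b^t_j}
\le\sum_{i<j}\frac{g_{j-1}-\mu_2}{(j-i)\,g^t_{j-1}}
\le H_n\sum_{r<n}\frac d{dt}\ln g^t_r .
\]
Integrating, and using $\mu_2=g_{n-1}$, proves the second part.

For DCG and reciprocal rank we have $g_r=\int_r^{r+1}\psi$, where
\[
\psi(s)=\frac{\ln2}{(s+1)\ln^2(s+1)}\qquad\mbox{and}\qquad
\psi(s)=\frac1{s^2}
\]
respectively. In both cases $\psi$ decreases and $s^3\psi(s)$ increases.
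Hence
\begin{equation}\label{eq:regular}
\frac{g_j}{g_i}\ge\frac{\psi(j+1)}{\psi(i)}\ge\Big(\frac i{j+1}\Big)^3
\qquad(i\le j<n).
\end{equation}
It follows that $\sum_r\ln(g_r/g_{n-1})\le3\sum_r\ln(n/r)\le3n$. So the
exchange process adds at most $3nH_n$ expected calls to those of
QuickSort.\qed
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{History of the Ingredients}

Formula (\ref{eq:b}) is the top-one case of Rendle's analysis of sampled
metrics \cite{Rendle}, which concerns the evaluation of a given ranking.
Theorem~\ref{th:main} goes in the other direction, from an arbitrary
classifier to a ranking.

For $A\subseteq V$, the sum $\sum_{u\in A}x_u$ is at most the weight
$b_1+\dots+b_{|A|}$ of the windows meeting $A$, with equality for $A=V$.
By Rado's theorem \cite{Rado}, $x$ is then a convex combination of the
vectors $b_\sigma$. Similar arguments characterize reduced-form auctions
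\cite{Border} and marginal choice frequencies \cite{AR}. Turning them
into a sampler directly requires knowing $x$.

Sampling a vertex of a polytope with an unknown prescribed mean is the
subject of combinatorial Bernoulli factories \cite{NPS}. There the
algorithm has one coin for each coordinate. Here it may choose its
windows, and \textsc{Seed} relies on this freedom.

For pairs, the exchange process compares positions $i$ and $j$ at rate
$1/(j-i)$. This is the harmonic sorter of Olesker-Taylor \cite{OT}, who
determined its sorting time for a transitive order. Mean-preserving
exchanges also underlie swap rounding \cite{CVZ}, and the forest in
\textsc{Seed} is adapted from Vuillemin's binomial heap \cite{Vui}. We
are not aware of an earlier exact conversion with a near-linear number
of calls for general windows.

\subsection{The Correction Technique}

The exchange process is useful even without the correction. Start it
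from a uniformly random ranking and run it with $c$ for time
$\ln(1/\varepsilon)$. As in (\ref{eq:ode}), the resulting $\Reg_b$ is
$(1-\varepsilon)\Reg_{class}$ plus $\varepsilon$ times the regret of a
random ranking. The expected cost is at most
$n\ln n\ln(1/\varepsilon)$ calls.

To remove the additive term, we do not need \textsc{Seed} to be
accurate. We only need its transcript to contain paths that carry its
bias, through windows that it samples at most polynomially more often
than their weight warrants. That polynomial factor enters the number of
calls only through its logarithm.

\subsection{Size of the Windows}

A call on a large window may be expensive, and the DCG scheme uses all
sizes. Most calls, however, are small. For DCG and reciprocal rank, the
expected \emph{total size} of the windows called by Algorithm~B is
$O(n\log^3n)$.

To see this, note that
$\sum_k(k-2)\mu_k\binom{n-j}{k-2}=(n-j)(g_{j-1}-g_j)$ for $j<n$. As in
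the proof of Theorem~\ref{th:time}, the expected sum of $|S|-2$ over all
calls is then at most
\[
nH_n\sum_{r\le n-2}(g_r-g_{r+1})\int_0^1\frac{dt}{g^t_r}
\ \le\ nH_n\sum_{r\le n-2}\frac{g_r-g_{r+1}}{g_r}
\Big(1+\ln\frac{g_r}{\mu_2}\Big).
\]
By (\ref{eq:regular}), the $r$th summand is at most $(6/r)(1+3\ln n)$.

\section{Lower Bounds}\label{sec:lower}

All constructions in this section use a single query. Regrets are
homogeneous in $\theta$, so every nonzero $\theta\ge0$ can be realized,
up to scale, by one random relevant item. We begin with the regret
ratio.

\begin{theorem}\label{th:ratio}
For every scheme and every discount $a$, no algorithm has regret ratio
below $\rho(a,b)$, however many calls it makes.
\end{theorem}

\begin{proof}
Suppose the ratio is $C<\infty$. Fix $r$ with $a_r>a_{r+1}$, and let
$c=\tp_\tau$ for some ranking $\tau$. If $\theta$ is the indicator of
the first $r$ items of $\tau$, then $\Reg_{class}=0$. By
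(\ref{eq:abel}), the output almost surely has these items in its first
$r$ positions. Now let $\theta$ be the indicator of positions
$1,\dots,r-1,r+1$ of $\tau$. The distribution of the output is
unchanged, so $\Delta_r=1$ and $\Reg_a\ge a_r-a_{r+1}$. Since
$\Reg_{class}=g_r$, we get $a_r-a_{r+1}\le Cg_r$.\qed
\end{proof}

In particular, normalize $a$ so that $a_1=1$ and $a_n=0$. The gaps of a
scheme sum to at most $1$, so ratio $1$ forces $b=a$. Thus some scheme
gives ratio $1$ if and only if $a$ is completely monotone.

Next we show that binary problems cannot replace windows. A \emph{fixed
binary reduction} is a finite family of vectors $v_\ell\in\Rset^V$ with
$\sum_\ell|v_\ell(u)|\le1$ for each $u$. A relevant item $u$ generates
an example for problem $\ell$ with probability $|v_\ell(u)|$, labeled by
the sign of $v_\ell(u)$. As with a scheme, each ranking example thus
yields at most one classification example. A classifier chooses a sign
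for each problem. Its regret is the sum of $|\ip\theta{v_\ell}|$ over
the problems on which it disagrees with the sign of
$\ip\theta{v_\ell}$. Pairwise classification uses the vectors
$(\ee_u-\ee_w)/(n-1)$.

\begin{theorem}\label{th:binary}
With any fixed binary reduction and any second stage, the regret ratio
for $a$ is at least $(n-1)\max_r(a_r-a_{r+1})$. For DCG this exceeds
$0.36(n-1)$.
\end{theorem}

\begin{proof}
Assume the ratio is finite. Fix an item $u$ and an $r$ with
$a_r>a_{r+1}$. For $w\ne u$, let $\kappa_w$ be the sum of $|v_\ell(u)|$
over the vectors parallel to $\ee_u-\ee_w$. Choose $w$ with
$\kappa_w\le1/(n-1)$.

Take a positive vector $\theta$ in which $u$ and $w$ are tied for
positions $r$ and $r+1$, with no other ties. Choose it generically, so
that it is orthogonal only to those $v_\ell$ that are multiples of
$\ee_u-\ee_w$. Let $\theta^\pm=\theta\pm\varepsilon(\ee_u-\ee_w)$ for a
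small $\varepsilon>0$, and take the optimal classifier for $\theta^+$.
By (\ref{eq:abel}), the output almost surely begins with the $r$ best
items for $\theta^+$. Under $\theta^-$ its regret is therefore at least
$2\varepsilon(a_r-a_{r+1})$, while that of the classifier is
$2\varepsilon\kappa_w$.\qed
\end{proof}

By Theorem~\ref{th:regret} with $\pi_2=1$, QuickSort attains this bound.
The theorem does not cover reductions whose training distribution
depends on previously learned classifiers, such as the filter tree
\cite{BLR}.

We turn to the number of calls.

\begin{theorem}\label{th:calls}
Fix a scheme. An algorithm with regret ratio $1$ for $b$ makes at least
$\Lambda$ calls in expectation on every classifier of the form
$\tp_\tau$. For DCG and reciprocal rank, $\Lambda=\Omega(n\log n)$.
\end{theorem}

\begin{proof}
Let $c=\tp_\tau$. Its regret is zero when $\theta$ decreases strictly
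along $\tau$. By (\ref{eq:abel}), the output then satisfies
$b_\sigma=b_\tau$ almost surely.

Fix a window $S$ with $|S|\ge2$ and $\mu(S)>0$. Let $u,w$ be its first
two items under $\tau$, in positions $i<j$, and let $P_S$ be the
probability that the algorithm calls $c$ on $S$. Let $c'$ agree with $c$
except that $c'(S)=w$. Let $\theta$ be the indicator of $w$ and the
first $i-1$ items of $\tau$. For this $\theta$, the regret of $\tau$ is
$b_i-b_j$ and that of $c'$ is $b_i-b_j-\mu(S)$.

With the same random choices, the runs on $c$ and $c'$ coincide unless
$S$ is called. Hence
\[
(1-P_S)(b_i-b_j)\le b_i-b_j-\mu(S),
\]
that is, $P_S\ge\mu(S)/(b_i-b_j)$. Summing over $S$ gives $\Lambda$.

Finally, $b_i-b_j\le(j-i)g_i$. For DCG and reciprocal rank,
(\ref{eq:regular}) then shows that each term of $\Lambda$ with
$n/2\le i<j$ is at least $1/(8(j-i))$.\qed
\end{proof}

If some window size $2\le k\le n/2$ has positive probability, the terms
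with $j=i+1$ already give $\Lambda\ge n/2$. For all such schemes,
Algorithm~A is within a factor $O(\log n)$ of the optimal number of
calls.

For the AUC, giving up randomization costs a factor $2$ \cite{BBB,AM}.
For top-heavy discounts it costs much more.

\begin{theorem}\label{th:det}
With the schemes of Section~\ref{sec:special}, every deterministic
algorithm has regret ratio $\Omega(\log^2n)$ for DCG and
$\Omega(n/\log n)$ for reciprocal rank.
\end{theorem}

\begin{proof}
Splitting each $k$-set equally among its members gives every item a load
of $\binom nk/n$. By the integrality of network flows, some
deterministic classifier chooses each item in at most
$\lceil\binom nk/n\rceil$ windows of size $k$, for every $k$. For $k<n$
this is at most $2\binom nk/n$. With $\bar b=\frac1n\sum_ib_i$, we
obtain
\[
x_u-b_n\le2(\bar b-b_n)+\pi_n\qquad\mbox{for all }u .
\]
Let $u$ be the item that the algorithm ranks first, and let $\theta$ be
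the indicator of $V\setminus\{u\}$. Then $\Reg_b=1-b_n$ and
$\Reg_{class}=x_u-b_n$.

For reciprocal rank, $\bar b=H_n/n$ and $\pi_n=1/n$, which gives the
claim. For DCG, $b_i-b_n\le2\ln(n/i)/\ln^2n$ when $i\ge\sqrt n$, so
$\bar b-b_n=O(1/\log^2n)$. Since $Z$ has a finite second moment, we also
have
\[
\pi_n=\E[(1-Q)^{n-1}]\le\Pr[Z\ge\ln n]+e^{-(n-1)/\sqrt n}
=O(1/\log^2n).
\]
This gives the claim for DCG.\qed
\end{proof}

\section{Conclusion}

For DCG, and for every other completely monotone discount, ranking
reduces exactly to classification with sampled negatives. Any
classifier, however inconsistent, can be turned into a ranking of the
same expected quality with a near-linear number of calls. For DCG and
reciprocal rank, that number is $\Theta(n\log n)$. For general schemes a
logarithmic gap remains, and we do not know whether $O(n\log n)$ calls
always suffice.

\end{document}
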